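# Exact Frontiers of Tractability for Training Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brand, Ganian and Rocton showed that a linear-activated network can be trained in polynomial time when it comes with an untangling. They left open the complexity of networks with few non-input neurons, few hidden neurons, two outputs, or small treewidth. We determine how far tractability can be pushed by restricting the *core* of a network, that is, the graph formed by its hidden and output neurons. To every connected core we assign a number $s$, computable by maximum flows. We prove unconditionally that least-squares training on this core is at least as hard as deciding whether a polynomial in $s$ variables has a real root, and at most as hard as the same task for $s+1$ variables. For fitting the data exactly with $d$ outputs, the same holds with $s-d+1$ in place of $s$. This yields a dichotomy for classes of connected cores. It also shows that training is $\exists\mathbb R$-complete on trees with a single hidden neuron, and on layered networks with two outputs.

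## 1 Introduction

Linear activations are the simplest setting in which to ask how the architecture of a neural network affects the cost of training it. The training problem, Lin-NNT, amounts to regression when consecutive layers are fully connected, but is $\exists\mathbb R$-complete in general (Abrahamsen, Kleist and Miltzow, 2021). Brand, Ganian and Rocton (2023) found a tractable case between these extremes: architectures supplied with an *untangling*, a routing structure which gives each connected input–output pair its own edge.

They named a clear cutoff between tractable and intractable architectures as a long-term goal. They also pointed to four specific regimes: constantly many non-input neurons, constantly many hidden neurons, two outputs, and constant treewidth.

**Contributions.** We locate the cutoff among all restrictions which concern only the core $H$ and leave the input nodes and their edges arbitrary. For a hidden neuron $v$, let $\kappa(v)$ be the maximum number of paths from $v$ to the outputs which pairwise share only $v$. For a core with $d$ outputs, we define the *spread* and the *cyclic spread* as

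$$s(H)=\sum_{v\text{ hidden}}(\kappa(v)-1),\qquad \mu(H)=s(H)-d+1 .$$

Let Root($k$) be the problem of deciding whether a polynomial in $k$ variables, given by a branching program, has a real root. Our main result (Theorems 4, 12 and 13) is that for **every** connected core $H$,

$$\text{Root}(s)\ \preceq\ \text{Lin-NNT}[H]\ \preceq\ \text{Root}(s+1),$$
$$\text{Root}(\mu)\ \preceq\ \text{Exact-Lin-NNT}[H]\ \preceq\ \text{Root}(\mu+1).$$

Here Exact-Lin-NNT asks for loss zero, and $\preceq$ denotes a polynomial-time many-one reduction whose exponent does not depend on $H$. No complexity assumption is involved. We draw the following consequences, where $N$ is the input length.

- **A dichotomy.** Training takes time $N^{O(s+1)}$. On every recursively enumerable class of connected cores with unbounded spread, it is W[SAT]-hard, and hence W[1]-hard, parameterized by the size of the core.
- **Few neurons.** With $w$ non-input neurons, training takes time $N^{O(w^2)}$. The exponent can be improved to $o(w^2)$ if and only if that of Root($k$) can be improved to $o(k)$.
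- **Trees and few hidden neurons.** Training is $\exists\mathbb R$-complete on trees with one hidden neuron. If no edge joins an input directly to an output, any constant number of hidden neurons is tractable.
- **Two outputs.** Exact fitting is $\exists\mathbb R$-complete with two outputs and one hidden layer that is fully connected to them.

**Paper Organization.** Sections 2 and 3 give definitions and background. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats exact fitting, and Section 7 derives the consequences above.

## 2 Preliminaries

**Neural Networks.** An *architecture* is a directed acyclic graph $G$ without isolated vertices. Its sources are *input nodes*, its sinks are *outputs*, and all other vertices are *hidden*. Edges may skip layers unless we say otherwise. Each edge $vu$ has a real weight $a_{vu}$, and each non-input neuron computes the weighted sum of its in-neighbors plus a bias.

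The *core* $H$ is obtained by deleting the input nodes, and its edges are called *deep*. We write $O$ for the set of outputs, $d=|O|$ and $w=|V(H)|$. Connectivity and treewidth refer to the underlying undirected graph. A core is *shallow* if all its edges end in outputs.

The *transfer vector* $c_v\in\mathbb R^O$ of a vertex is defined by $c_j=e_j$ for $j\in O$, and otherwise by

$$c_v=\sum_{u\in N^+(v)}a_{vu}c_u ,$$

where $N^+(v)$ is the out-neighborhood. The network computes $x\mapsto Tx+b$. The columns of $T$ are the transfer vectors of the input nodes, and $b$ can be set freely through the output biases.

A *fan* at a hidden neuron $v$ is a set of paths from $v$ to $O$ which pairwise share only $v$. Thus $\kappa(v)$ is the size of a maximum fan.

**Training.** An instance of Lin-NNT consists of $G$, a finite set $D$ of rational data points and a rational threshold $\theta$. It asks whether some weights and biases satisfy

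$$\sum_{(x,y)\in D}\|Tx+b-y\|^2\le\theta .$$

Exact-Lin-NNT is the case $\theta=0$. The suffix $[H]$ restricts either problem to architectures with core $H$.

Running times count bit operations. The symbol $\preceq$ denotes a many-one reduction which, given $H$, runs in time $f(H)N^{c}$ for a computable $f$ and an absolute constant $c$.

**Polynomials.** A *branching program* is an acyclic graph with a start vertex and an end vertex, whose edges are labeled by rationals or variables. It computes the sum, over all paths from start to end, of the product of the labels. Root($k$) asks whether a given program in $t_1,\dots,t_k$ vanishes somewhere in $\mathbb R^k$. We use four standard facts.

- **(F1)** Programs are closed under sums, products and substitution, and they simulate arithmetic formulas. Determinants have programs of polynomial size (Mahajan and Vinay, 1997).
- **(F2)** Processing the edges in topological order rewrites a program as $g^\top K_q\cdots K_1f$. Here $f,g$ are rational vectors, and each factor has the form $K'+t_iK''$ for some $i$ and rational matrices $K',K''$.
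- **(F3)** For $k\ge1$, Root($k$) is solvable in time $N^{O(k)}$ by expanding the polynomial and applying the algorithm of Renegar (1992). It is $\exists\mathbb R$-hard when $k$ is part of the input (see Schaefer and Štefankovič, 2017).
- **(F4)** A rational positive semidefinite matrix can be written as $F^\top F$, with $F$ rational and possibly rectangular, in polynomial time. To see this, take an $LDL^\top$ decomposition and split each pivot $p/q=pq/q^2$ into rational squares using the binary expansion of $pq$.

## 3 Synopsis of Known Results

**Lower Bounds.** The reduction of Abrahamsen et al. (2021) uses three outputs, loss zero and an unbounded number of hidden neurons. Deleting the outputs from their networks leaves pieces of constant size, so hardness for *some* constant treewidth is already implicit in their work.

Gillis and Glineur (2011) proved that rank-one approximation with missing entries is NP-hard. Le, Riccietti and Gribonval (2023) transferred this to matrix factorization with fixed supports. In our terms, this gives NP-hardness with only one hidden neuron of out-degree above one, on architectures which in general have many cycles. None of these results classifies individual cores.

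**Upper Bounds.** Besides the untangling theorem, Brand et al. (2023) give an algorithm for constant-size ReLU networks whose hidden neurons have out-degree one. Myrisiotis (2026) removes the degree restriction for networks with a single ReLU output. There the whole architecture, including the input dimension, is fixed, whereas our input dimension is unbounded.

**Relation to Our Results.** Networks with a single output, and networks whose hidden neurons have out-degree one, have spread zero. Bounded spread does not imply the existence of an untangling: two inputs joined to two outputs through one hidden neuron have spread one and no untangling.

Several of our tools come from earlier work.

- Eliminating linear parameters is the variable projection method of Golub and Pereyra (1973). Razenshteyn, Song and Woodruff (2016), among others, combine such elimination with real algebraic solvers.
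- Hiding an output behind a private input is due to Abrahamsen et al. (2021).
- The connection between disjoint paths and rank goes back to Lindström (1973).
- Lemma 11 is in the spirit of the matrix simulations of Valiant (1979) and of the Feynman–Kitaev clock (Kitaev, Shen and Vyalyi, 2002).

## 4 Training Networks of Bounded Spread

In this section the core need not be connected. We first show that only $s=s(H)$ deep weights have to be treated as unknowns.

**Lemma 1.** *For all weights and every hidden $v$, the vectors $c_u$ with $u\in N^+(v)$ span a space of dimension at most $\kappa(v)$.*

*Proof.* By Menger's theorem, some set $Z$ of $\kappa(v)$ neurons meets every path from $N^+(v)$ to $O$. Splitting each path at its first vertex in $Z$ expresses each $c_u$ as a linear combination of the $c_z$ with $z\in Z$. ∎

**Lemma 2.** *Every matrix $T$ realized by $G$ is realized by weights with the following properties at each hidden $v$. At most $\kappa(v)$ out-edges have nonzero weight, their heads have linearly independent transfer vectors, and one of these weights is $1$. If $\kappa(v)=1$, the edge of weight $1$ can be prescribed in advance.*

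*Proof.* We choose new weights in reverse topological order. We maintain that each new transfer vector $c'_v$ is nonzero and that $c_v\in\mathbb Rc'_v$.

For hidden $v$, the vector $c_v$ lies in $W=\operatorname{span}\{c'_u:u\in N^+(v)\}$, and $\dim W\le\kappa(v)$ by Lemma 1. If $\kappa(v)=1$ or $c_v=0$, put weight $1$ on any one out-edge and $0$ on the others. Otherwise, expand $c_v$ in a basis of $W$ chosen among the $c'_u$, and divide all coefficients by a nonzero one.

Finally, writing $c_u=\lambda_uc'_u$, multiply the weight of each edge from an input node to $u$ by $\lambda_u$. This preserves $T$. ∎

The remaining parameters enter linearly and can be eliminated.

**Lemma 3.** *Let $M(t)$ be a matrix of branching programs in $k$ variables, and let $y$ and $\theta$ be rational. In polynomial time one can construct a program in $k+1$ variables which has a real root if and only if $\|M(t)p-y\|^2\le\theta$ for some real $t$ and $p$.*

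*Proof.* Define

$$Q(t,\delta)=\det(M^\top M+\delta I),\qquad R(t,\delta)=\theta Q-\det\begin{pmatrix}M^\top M+\delta I&M^\top y\\ y^\top M&y^\top y\end{pmatrix}.$$

For $\delta>0$, the Schur complement formula gives

$$R/Q=\theta-\min_p\big(\|Mp-y\|^2+\delta\|p\|^2\big).$$

As $\delta\downarrow0$, this tends to $\theta-\min_p\|Mp-y\|^2$.

Write $Q=\sum_iQ_i(t)\delta^i$ and $R=\sum_iR_i(t)\delta^i$. Since $Q$ is monic in $\delta$, each $t$ has a least index $i$ with $Q_i(t)\ne0$. The limit is finite, so it equals $R_i(t)/Q_i(t)$.

The equation $(uQ_i-1)^2=R_iQ_i$ has a real solution $u$ exactly when $Q_i\neq0$ and $R_i/Q_i\ge0$. Hence we may take

$$\prod_i\Big(\sum_{l<i}Q_l^2+\big((uQ_i-1)^2-R_iQ_i\big)^2\Big).$$

Programs for $Q_i$ and $R_i$ are obtained from (F1) by interpolation in $\delta$. ∎

**Theorem 4.** *For every core $H$ we have $\text{Lin-NNT}[H]\preceq\text{Root}(s+1)$. Moreover, Lin-NNT is solvable in time $N^{O(s+1)}$, and hence in time $N^{O(w^2)}$.*

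*Proof.* For each $v$ with $\kappa(v)=1$, fix one out-edge of weight $1$. For every other hidden $v$, branch over ordered lists of $\kappa(v)$ distinct out-edges. Give the first edge weight $1$ and each of the others its own variable. All remaining deep weights are $0$.

There are at most $w^{2s}$ branches, each with $s$ variables $t$. By Lemma 2 they cover all realizable matrices $T$.

In each branch the loss is $\|M(t)p-y\|^2$, where $p$ consists of $b$ and the weights of the edges leaving input nodes. The entries of $M(t)$ have small programs, because $H$ itself is a program for each $c_u(j)$. Now apply Lemma 3.

Multiplying the programs of all branches gives the reduction. Solving them separately by (F3) gives the algorithm. Finally, $\kappa(v)\le d$ implies $s\le w^2$. ∎

## 5 Encoding a Polynomial in a Core

We now show that every unit of spread can be made to carry one variable of an arbitrary polynomial. Fix a connected core $H$. Since Root($0$) is solvable in polynomial time, we assume $s\ge1$, and thus $d\ge2$.

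**Probes.** A *probe* at a neuron $v$ is a new input node whose only edge leads to $v$. Let probe $\pi$ be attached to $v(\pi)$ with weight $p_\pi$. A *quantity at output $j$* is an expression

$$\sum_\pi\beta_\pi\,p_\pi\,c_{v(\pi)}(j)-\gamma$$

with rational $\beta_\pi$ and $\gamma$. Quantities at the same output are closed under rational linear combinations.

A *term* is the square of a quantity. For fixed deep weights, the *cost* of a list of terms is the minimum of their sum over all probe weights. Costs add when lists on disjoint sets of probes are joined.

**Lemma 5.** *From $H$ and a nonempty list of terms one can construct, in polynomial time, an architecture with core $H$ and a data set such that, for all deep weights, the minimum loss over the remaining parameters is twice the cost. Every input node has out-degree one.*

*Proof.* For a term at output $j$, add a private input node with a single edge to $j'$ for each output $j'\ne j$. Create a data point $(x,y)$ with $y=\gamma e_j$, where $x$ is $\beta_\pi$ on each probe, $1$ on these private inputs and $0$ elsewhere. Also add $(-x,-y)$.

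This pair contributes $2\|Tx-y\|^2+2\|b\|^2$, so $b=0$ is optimal. The private inputs can cancel the residuals at all $j'\neq j$ without affecting anything else. The residual at $j$ is the given quantity.

Finally, attach an unused probe to every neuron, so that no vertex of $H$ is a source. ∎

**Links.** Each term sees only one output, so we need a way to pass information between outputs. For each hidden $v$, fix a maximum fan, its set of endpoints $O_v$, and some $j_v\in O_v$.

A *link* is a pair $(v,j)$ with $j\in O_v\setminus\{j_v\}$. We view it as an edge $j_vj$ of a multigraph $\Gamma$ on $O$. There are exactly $s$ links.

**Lemma 6.** *For every choice of maximum fans, $\Gamma$ is connected. Its cycle rank is therefore $\mu(H)$.*

*Proof.* We show in reverse topological order that the outputs reachable from a neuron lie in one component of $\Gamma$. This is trivial for outputs.

For hidden $v$, the set $O_v$ lies in one component $C$. Suppose that some $u\in N^+(v)$ reaches an output outside $C$. By induction, $u$ reaches no output in $C$, and hence no vertex of the fan. A path from $v$ through $u$ to an output then enlarges the fan, a contradiction.

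Adjacent neurons therefore determine the same component. The claim follows because $H$ is connected. ∎

Call deep weights *regular* if $c_v(j)\ne0$ for all hidden $v$ and all $j\in O_v$. Their *ratios* are the $s$ numbers $z_{vj}=c_v(j)/c_v(j_v)$, one per link. Write $\mathbb R_*=\mathbb R\setminus\{0\}$.

**Lemma 7.** *The ratio vectors of regular weights are dense in $\mathbb R_*^s$. If $H$ is shallow, every vector in $\mathbb R_*^s$ occurs.*

*Proof.* The shallow case is immediate from $c_v(j)=a_{vj}$.

In general, let $U_v$ be the set of second vertices of the paths in the fan at $v$, and let

$$\Delta_v=\det\big(c_u(j)\big)_{u\in U_v,\ j\in O_v}.$$

Put weight $1$ on the edges of this fan and $0$ elsewhere. Then $\Delta_v=\pm1$ and $c_v(j)=1$ for $j\in O_v$, so these are all nonzero polynomials in the weights. Hence there are regular weights $a^*$ at which no $\Delta_v$ vanishes. Let $c^*_v$ and $z^*$ be their transfer vectors and ratios.

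Now treat $z$ as a vector of indeterminates, and put $z_{vj_v}=1$. Process the hidden neurons in reverse topological order. At $v$, keep the weights $a^*$ on the out-edges not leading to $U_v$. Choose the weights towards $U_v$ by solving the square linear system

$$c_v(j)=c^*_v(j_v)\,z_{vj}\qquad(j\in O_v).$$

Inductively, all weights chosen earlier are rational functions of $z$ which are defined at $z^*$ and agree there with $a^*$. The determinant of the system is therefore nonzero at $z^*$. By Cramer's rule and uniqueness of the solution, the new weights have the same property.

Every $z\in\mathbb R_*^s$ at which these finitely many rational functions are defined is thus attained. ∎

Density is enough, because we can shift the roots of a polynomial.

**Lemma 8.** *Let $\Omega\subseteq\mathbb R^k$ be a dense semialgebraic set whose description is computable from $H$. Given a program $P$, one can construct in time $f(H)N^{O(1)}$ a program $\widehat P$ which has a root in $\Omega$ if and only if $P$ has a real root.*

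*Proof.* The complement of $\Omega$ is semialgebraic with empty interior, so it lies in the zero set of a nonzero polynomial $R$. Let $\Sigma=\{0,\dots,r\}^k$. If $r\ge\deg R$, then for no $t$ does $\sigma\mapsto R(t-\sigma)$ vanish on all of $\Sigma$. Hence $\Omega+\Sigma=\mathbb R^k$.

We can find an $r$ with $\Omega+\Sigma=\mathbb R^k$ by Tarski's decision procedure. Then take $\widehat P(t)=\prod_{\sigma\in\Sigma}P(t+\sigma)$. ∎

**Unfolding the Links.** We turn $\Gamma$ into a tree $S$ with nodes $0,\dots,s$, each labeled by an output $\varphi(i)$. Start with a spanning tree of $\Gamma$, whose nodes are labeled by themselves, and call one of them $0$. For each of the other $\mu$ links, attach a new leaf to one endpoint and label that leaf by the other endpoint.

The edges of $S$ correspond to the links. Let $v(e)$ be the hidden neuron of the link corresponding to the edge $e$. For regular weights, define $\rho\in\mathbb R_*^{s+1}$ by $\rho_0=1$ and

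$$\rho_i\,c_{v(e)}(\varphi(i))+\rho_l\,c_{v(e)}(\varphi(l))=0\qquad\text{for each edge }e=il\text{ of }S.\tag{1}$$

Along each edge, $\rho$ is multiplied by $-z^{\pm1}$, where $z$ is the ratio of that link. Hence the map from ratio vectors to $(\rho_1,\dots,\rho_s)$ is a homeomorphism of $\mathbb R_*^s$.

**Lemma 9.** *With $s$ fresh probes one can form quantities $X_0,\dots,X_s$, where $X_i$ is at $\varphi(i)$, with the following property. For regular deep weights, $(X_0,\dots,X_s)$ ranges over exactly the hyperplane $\sum_i\rho_iX_i=0$.*

*Proof.* For each edge $e$ of $S$, place a probe of weight $p_e$ at $v(e)$. Set

$$X_i=\sum_{e\ni i}p_e\,c_{v(e)}(\varphi(i)).$$

A vector is orthogonal to the image of the linear map $p\mapsto X$ exactly when it satisfies (1). The solutions of (1) are the multiples of $\rho$. ∎

Put $\xi_i=\rho_i^2/\|\rho\|^2$, so that $\xi$ lies in the open simplex. For matrices $A_0,\dots,A_s$, write $A(\xi)=\sum_i\xi_iA_i$. The next lemma lets us subtract a quadratic form in $A(\xi)^{-1}$, even though costs are sums of squares.

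**Lemma 10.** *Let $A_0,\dots,A_s$ be rational symmetric $m\times m$ matrices whose eigenvalues are at least $1$. Let $g\in\mathbb Q^m$, and fix a sign. In polynomial time one can construct terms whose cost, for regular deep weights, is*

$$m\|g\|^2\pm g^\top A(\xi)^{-1}g .$$

*Proof.* Taking $m$ copies of Lemma 9 gives vectors $X_0,\dots,X_s\in\mathbb R^m$ that are subject only to $\sum_l\rho_lX_l=0$.

Fix an index $i$ and a vector $y\in\mathbb Q^m$. Let $r_i=X_i+y$, and let $r_l=X_l$ for $l\neq i$. All entries of $r_l$ are quantities at $\varphi(l)$. By (F4), $\sum_lr_l^\top A_l^{-1}r_l$ is therefore a sum of terms.

Under the constraint $\sum_l\rho_lr_l=\rho_iy$, this sum is minimized by $r_l=\rho_lA_l\eta$, where $\eta=\rho_i\big(\sum_l\rho_l^2A_l\big)^{-1}y$. The minimum is

$$\rho_i^2\,y^\top\Big(\sum_l\rho_l^2A_l\Big)^{-1}y=\xi_i\,y^\top A(\xi)^{-1}y .$$

The matrices $C_i=\|g\|^2A_i\pm gg^\top$ are positive semidefinite. By (F4), each is a sum of polynomially many rational matrices $yy^\top$. Use fresh probes for every such pair $(i,y)$. Since $\sum_i\xi_i=1$, the total cost is

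$$\operatorname{tr}\Big(\sum_i\xi_iC_i\,A(\xi)^{-1}\Big)=m\|g\|^2\pm g^\top A(\xi)^{-1}g .\qquad∎$$

It remains to make the inverse of a positive definite matrix $A(\xi)$ evaluate a program. The variables of the program will be

$$t_i=\frac{\xi_i}{\xi_0}-\frac{\xi_0}{\xi_i}=\rho_i^2-\rho_i^{-2}\qquad(1\le i\le s).\tag{2}$$

**Lemma 11.** *Given a program $P(t_1,\dots,t_s)$, one can construct in polynomial time rational vectors $f,g$ and rational symmetric matrices $A_0,\dots,A_s$, with eigenvalues at least $1$, such that the following holds. At every point $\xi$ of the open simplex, $g^\top A(\xi)^{-1}f$ is a positive multiple of $P(t)$.*

*Proof.* Call a rectangular matrix $B(\xi)$ *conformal* if its entries are affine in $\xi$ with rational coefficients and $B^\top B$ is a scalar multiple of the identity for every $\xi$.

*Step 1: simulation by conformal matrices.* Write $P=g_0^\top K_q\cdots K_1f_0$ as in (F2). We maintain a state $(h,\gamma)$, where $h$ is a positive multiple of the current partial product and $\gamma$ is a junk vector of even dimension. Initially $h=f_0$ and $\gamma$ is empty.

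To apply a factor $K'+t_iK''$, first embed the state as $(h,0,\gamma)$. Pair each coordinate of $h$ with one of the new zeros, and pair the coordinates of $\gamma$ among themselves. Apply the matrix

$$\begin{pmatrix}\xi_0&-\xi_i\\ \xi_i&\xi_0\end{pmatrix}$$

to all pairs, and then apply it once more. These three maps are conformal. They turn $(h,0)$ into

$$\bar h=\big((\xi_0^2-\xi_i^2)h,\ 2\xi_0\xi_ih\big)=\xi_0\xi_i\,(-t_ih,\ 2h).$$

The constant block matrix $K=(-K''\ \ \tfrac12K')$ satisfies $K\bar h=\xi_0\xi_i(K'+t_iK'')h$. Choose a positive integer $\nu$ that is at least the Frobenius norm of $K$. By (F4), find $F$ with $K^\top K+F^\top F=\nu^2I$, and pad it to an even number of rows.

The map $(\bar h,\gamma)\mapsto(K\bar h,\,F\bar h,\,\nu\gamma)$ is conformal, and its last two blocks form the new junk. Each factor adds only polynomially many coordinates.

We obtain conformal matrices $B_1,\dots,B_n$ of polynomial size. With $g_1=(g_0,0)$, the number $g_1^\top B_n\cdots B_1f_0$ is a positive multiple of $P(t)$.

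*Step 2: a positive definite matrix.* Let $A(\xi)$ be the symmetric block tridiagonal matrix with block indices $0,\dots,n$ whose diagonal blocks are $\lambda I$ and whose block $(r,r-1)$ is $-B_r$. Let $A_i$ be its value at the $i$-th vertex of the simplex. Since $A$ is affine, $A(\xi)=\sum_i\xi_iA_i$ on the simplex.

Choose an integer $\lambda$ that exceeds all absolute off-diagonal row sums of all $A_i$ by at least $1$. Then the eigenvalues of each $A_i$ are at least $1$.

Put $f=(f_0,0,\dots,0)$ and $g=(0,\dots,0,g_1)$, and write $B_r^\top B_r=\beta_rI$. We solve $A(\xi)u=f$ by eliminating blocks, starting with the last. This gives

$$\lambda_ru_r=B_ru_{r-1}\quad(r\ge1),\qquad\lambda_0u_0=f_0,$$

where $\lambda_n=\lambda$ and $\lambda_{r-1}=\lambda-\beta_r/\lambda_r$. The matrices $\lambda_rI$ are block pivots of a positive definite matrix, so all $\lambda_r$ are positive. Hence

$$g^\top u=\frac{g_1^\top B_n\cdots B_1f_0}{\lambda_0\cdots\lambda_n}$$

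is a positive multiple of $P(t)$. ∎

**Theorem 12.** *For every connected core $H$ we have $\text{Root}(s)\preceq\text{Lin-NNT}[H]$. All constructed input nodes have out-degree one. For shallow cores, the reduction runs in time polynomial in $N$ and $w$.*

*Proof.* Let $\Omega$ be the set of vectors $t$ that arise through (2) from regular weights. It is semialgebraic, with a description computable from $H$. The map from ratio vectors to $t$ is a continuous surjection $\mathbb R_*^s\to\mathbb R^s$. By Lemma 7, $\Omega$ is therefore dense, and it is all of $\mathbb R^s$ if $H$ is shallow.

Given $P$, let $\widehat P$ be as in Lemma 8. In the shallow case simply take $\widehat P=P$. Apply Lemma 11 to $\widehat P$, and let $m$ be the order of the resulting matrices.

Apply Lemma 10 to the matrices $A_i$ with sign $+$, and to the matrices $A_i+ff^\top$ with sign $-$. Put $C=2m\|g\|^2$ and $A=A(\xi)$. By the Sherman–Morrison formula, the total cost for regular weights is

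$$C+g^\top A^{-1}g-g^\top(A+ff^\top)^{-1}g\;=\;C+\frac{(g^\top A^{-1}f)^2}{1+f^\top A^{-1}f}.$$

This is at least $C$, with equality exactly when $\widehat P(t)=0$.

To exclude all other weights, choose an integer $L$ with $L^2>C$. For each hidden $v$ and each $j\in O_v$, add a fresh probe of weight $p$ at $v$ and the *guard* term $(Lp\,c_v(j)-L)^2$. A guard costs $0$ if $c_v(j)\ne0$, and $L^2$ otherwise.

Thus some deep weights have cost at most $C$ if and only if $\widehat P$ has a root in $\Omega$. Lemma 5 with $\theta=2C$ completes the reduction. ∎

## 6 Fitting the Data Exactly

The preceding reduction needs a positive threshold. At loss zero, rescaling the outputs removes $d-1$ variables, and only the cycles of $\Gamma$ continue to matter.

**Theorem 13.** *For every connected core $H$,*

$$\text{Root}(\mu)\preceq\text{Exact-Lin-NNT}[H]\preceq\text{Root}(\mu+1).$$

*The first reduction creates only input nodes of out-degree one. For shallow cores, it runs in time polynomial in $N$ and $w$.*

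*Proof of the lower bound.* We may assume $\mu\ge1$. At threshold zero, each term imposes an equation, and guards with $L=1$ force the deep weights to be regular.

We first show how to *transport* a quantity $Y$ at $\varphi(i)$ to a quantity at $\varphi(0)$ with value $\rho_iY$. For $i=0$ there is nothing to do. Otherwise, take a fresh copy of Lemma 9 and impose $X_i=Y$ as well as $X_l=0$ for all $l\notin\{0,i\}$. These equations are satisfiable for every value of $Y$, and they force $-X_0=\rho_iY$.

Let $i_1,\dots,i_\mu$ be the leaves added in the construction of $S$. Let $l_r$ be the node of the spanning tree that has the same label as $i_r$. Define

$$\zeta_r=\rho_{i_r}/\rho_{l_r},\qquad t_r=\zeta_r-\zeta_r^{-1}.$$

The $i_r$ are distinct and lie outside the spanning tree, so $\rho\mapsto t$ is a continuous surjection onto $\mathbb R^\mu$. As before, the attainable vectors $t$ form a dense semialgebraic set $\Omega$, which is all of $\mathbb R^\mu$ for shallow cores. We pass from $P$ to $\widehat P$ as in Theorem 12.

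Let $X$ be a quantity at $\varphi(0)$. A fresh probe at the output $\varphi(i_r)=\varphi(l_r)$ gives a quantity $Y$ of arbitrary value. Transport it twice to obtain $\rho_{i_r}Y$ and $\rho_{l_r}Y$. Equating either one with $X$ is always satisfiable and makes the other equal to $\zeta_r^{\pm1}X$. Using both versions, we obtain a quantity with value $t_rX$.

We can therefore evaluate the product in (F2) factor by factor, with polynomially many probes. This yields a quantity whose value is forced to be $\widehat P(t)$. We require it to vanish and apply Lemma 5.

*Proof of the upper bound.* Suppose that an exact fit exists, and normalize it by Lemma 2. Let $H'$ be the spanning subgraph of $H$ formed by the edges of nonzero weight. We claim that $H'$ has cycle rank at most $\mu$.

By the linear independence in Lemma 2, and by Lemma 1 applied to $H'$, each hidden $v$ has a fan in $H'$ whose size is its out-degree in $H'$. Let $\Gamma'$ be the link graph of these fans. Counting edges gives

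$$|E(H')|-w=|E(\Gamma')|-d .$$

Every component of $H'$ contains an output, and every link of $\Gamma'$ stays within one such component. So $\Gamma'$ has at least as many components as $H'$, and therefore at least as large a cycle rank.

The endpoint set of any fan is contained in the endpoint set of some maximum fan (Perfect, 1968). We may thus choose $\Gamma$ to contain $\Gamma'$, and the claim follows from Lemma 6.

Next, rescale the value of each neuron $v$ by a factor $\alpha_v\ne0$. This multiplies a deep weight $a_{vu}$ by $\alpha_u/\alpha_v$, so we can make all weights on a fixed spanning forest of $H'$ equal to $1$. At most $\mu$ deep weights $t$ remain, and the rescaled network satisfies

$$Tx+b=(\alpha_jy_j)_{j\in O}\qquad\text{for all }(x,y)\in D.\tag{3}$$

Conversely, any solution of (3) with all $\alpha_j\ne0$ gives an exact fit, by dividing the incoming weights and the bias of each output $j$ by $\alpha_j$.

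For fixed $t$, the system (3) is homogeneous and linear in the input-edge weights, $b$ and $(\alpha_j)_{j\in O}$. A real vector space is not a finite union of proper subspaces. Hence (3) has a solution with all $\alpha_j\ne0$ if and only if, for each $j$, it has a solution with $\alpha_j=1$.

Taking $d$ independent copies turns this condition into one linear system $M(t)p=y$. Apply Lemma 3 with $\theta=0$. Finally, multiply the resulting programs over all spanning subgraphs $H'$ of cycle rank at most $\mu$. ∎

## 7 Locating the Frontier

We begin with a classification of classes, in the style of Grohe (2007). Recall that W[SAT], which contains every W[$t$], is defined by the problem of deciding whether a Boolean formula has a satisfying assignment of a given Hamming weight (Downey and Fellows, 1999).

**Corollary 14.** *Let $\mathcal H$ be a recursively enumerable class of connected cores, and restrict Lin-NNT to architectures whose core is in $\mathcal H$.*

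1. *If the spread is bounded on $\mathcal H$, the problem is solvable in polynomial time.*
2. *Otherwise it is W[SAT]-hard parameterized by $w$. Moreover, an $f(H)N^{o(s(H))}$-time algorithm would, for every fixed $\varepsilon>0$, decide satisfiability of arbitrary Boolean formulas with $n$ variables and length $L$ in time $2^{\varepsilon n}L^{O(1)}$.*

*The same holds for Exact-Lin-NNT and the cyclic spread, with fixed-parameter tractability in $w$ in place of polynomial time.*

*Proof.* The algorithms follow from Theorems 4 and 13 and from (F3).

For hardness, split the $n$ variables of a formula into $k$ blocks of at most $r=\lceil n/k\rceil$ bits. Represent block $i$ by $t_i\in\{0,\dots,2^r-1\}$, and extract its bits by univariate interpolation polynomials. Replacing $\neg x$ by $1-x$ and conjunction by multiplication gives an arithmetic formula $\Phi(t)$. The polynomial

$$(1-\Phi(t))^2+\sum_{i=1}^k\prod_{h=0}^{2^r-1}(t_i-h)^2$$

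has a program of size $(2^rkL)^{O(1)}$. It has a real root exactly when the formula is satisfiable. Fixing $H\in\mathcal H$ with $k=s(H)$ sufficiently large and applying Theorem 12 gives the running-time claim.

An assignment of weight $k'$ to $m$ variables is a list of $k'$ distinct indices. Weighted satisfiability is therefore expressed by a polynomial-size formula in $k'\lceil\log_2m\rceil$ variables. Enumerate $\mathcal H$ until a core with $k=s(H)\ge k'$ appears. Then $2^r\le2m$, so the construction above is a parameterized reduction.

For exact fitting, use Theorem 13 instead of Theorem 12. ∎

Next we turn to treewidth and the number of hidden neurons. Bounding either parameter allows untanglings to be found in linear time (Brand et al., 2023). Training remains hard even when both parameters equal one.

**Corollary 15.** *Lin-NNT is $\exists\mathbb R$-complete on each of the following classes:*

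1. *trees with a single hidden neuron;*
2. *caterpillars whose hidden neurons have out-degree two;*
3. *trees with one hidden layer and no edges that skip it.*

*Proof.* Membership was shown by Abrahamsen et al. (2021). A hidden neuron with edges to $k+1$ outputs is a shallow core of spread $k$. So is the path

$$o_0\leftarrow v_1\rightarrow o_1\leftarrow\cdots\rightarrow o_k .$$

Theorem 12 attaches only leaves to the core, so (1) and (2) follow from (F3).

For (3), start from (1). For each output $j$, add a hidden neuron $r_j$ whose only out-edge leads to $j$. Redirect all edges from input nodes to $j$ so that they end in $r_j$. The graph remains a tree and realizes the same functions. ∎

If the core is a tree, then $s\le|E(H)|-(w-d)=d-1$, so $\mu=0$. On trees, exact fitting is thus fixed-parameter tractable in $w$, while least-squares training is W[SAT]-hard.

The lower bounds also persist when only the first layer is sparse. Let $\mathcal F_{k,d}$ be the class of architectures with one layer of $k$ hidden neurons, fully connected to $d$ outputs, in which every other edge leads from an input node to a hidden neuron.

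**Corollary 16.** *For $k>d\ge2$, the problem $\text{Root}((k-d-1)(d-1))$ reduces to Exact-Lin-NNT on $\mathcal F_{k,d}$ in time polynomial in $N$ and $k$. Consequently:*

1. *Exact-Lin-NNT is $\exists\mathbb R$-complete on layered architectures with two outputs and treewidth two.*
2. *Lin-NNT has an $f(w)N^{o(w^2)}$-time algorithm for some $f$ if and only if Root($k$) has an $f'(k)N^{o(k)}$-time algorithm for some $f'$.*

*Proof.* The complete bipartite core with $k-d$ hidden neurons and $d$ outputs has $\mu=(k-d-1)(d-1)$. Apply Theorem 13 to it, and insert neurons $r_j$ as in Corollary 15. This time, connect each $r_j$ to all outputs.

For each $j$, attach a fresh input node $x_j$ to $r_j$ and add the data points $\pm(e_{x_j},e_j)$. An exact fit must make $c_{r_j}$ a nonzero multiple of $e_j$, so the additional edges do not change the answer.

For (1), take $d=2$. The graph is then $K_{k,2}$ with pendant leaves. For the forward direction of (2), take $k=2d+1$, which encodes $d(d-1)$ variables with $w=3d+1$ neurons. The converse follows from Theorem 4. ∎

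Finally, the edges from inputs to outputs in Corollary 15(1) are essential. We use Theorem 1.2 of Grigoriev and Pasechnik (2005) in the following form. Let $Q:\mathbb R^n\to\mathbb R^K$ be a rational-coefficient polynomial map of degree at most two, and let $p$ be a polynomial of degree $\Delta$ with rational coefficients. For fixed $K$ and $\Delta$, one can decide in polynomial time whether $p\circ Q$ has a real zero.

**Proposition 17.** *For every fixed $k$, Lin-NNT is solvable in polynomial time on architectures with $k$ hidden neurons and no edge from an input node to an output.*

*Proof.* After centering the data, we may set all biases to zero.

Let $U$ be the $|D|\times k$ matrix of the signals that the hidden neurons receive directly from input nodes. It is linear in the unknown weights. If $W$ is the matrix of weights between hidden neurons, then the hidden values are

$$Z=U(I+W+\dots+W^{k-1}).$$

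For each nonempty set $\tau$ of hidden neurons, let $Z_\tau$ consist of the corresponding columns of $Z$, and put $E_\tau=Z_\tau^\top Z_\tau$. Let $Y_\tau$ contain the labels of the outputs whose in-neighborhood is $\tau$.

A matrix $J_\tau$ with $E_\tau J_\tau E_\tau=E_\tau$ always exists. For any such matrix, $Z_\tau J_\tau Z_\tau^\top$ is the orthogonal projector onto the column space of $Z_\tau$. The instance is therefore positive exactly when these equations can be solved together with

$$\sum_\tau\Big(\|Y_\tau\|_F^2-\operatorname{tr}\big(J_\tau Z_\tau^\top Y_\tau Y_\tau^\top Z_\tau\big)\Big)+u^2=\theta ,$$

where $u$ is a real slack variable.

The sum of the squared residuals of all these equations is a polynomial of degree $O(k)$ in $u$ and the entries of $U^\top U$, $U^\top Y_\tau Y_\tau^\top U$, $W$ and $J_\tau$. These are $O(2^kk^2)$ functions of degree at most two in the unknowns, so the cited theorem applies. ∎

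## 8 Concluding Remarks

The spread of a connected core determines the complexity of training it up to one real variable, and the cyclic spread does the same for exact fitting. Unless FPT = W[SAT], a tractability criterion that goes beyond bounded spread on connected cores must therefore inspect the data or the edges leaving the input nodes, as untanglings do. Three questions remain.

1. Can the gap of one variable in the classification is closed?
2. What replaces the spread if input nodes may be attached only to the first layer of a given layered core?
3. Theorem 12 concerns exact thresholds. Does bounded cyclic spread allow the optimal loss to be approximated within a factor $1+\varepsilon$ in time $f(w,\varepsilon)N^{O(1)}$?
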